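# The Price of Global Convergence for Softmax Policy Gradient with Linear Function Approximation: Tight Doubly Exponential Bounds for Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. (2025) gave feature conditions under which Softmax policy gradient with linear function approximation (Lin-SPG) finds the optimal action of a $K$-armed bandit. They also proved an $O(1/T)$ rate whose constant is implicit and assumed to be finite. We determine how fast the method is under their conditions. We construct bandits that satisfy all the conditions, with inverse-polynomial margins and zero approximation error, on which Lin-SPG with their learning rates stays $0.49$-suboptimal for $\exp(K^{\Omega(K)})$ iterations from the uniform policy. With only $d=O(\ln K)$ features, the time is triply exponential in $d$. We then show that the $O(1/T)$ rate fails in expectation unless the learning rate is $K^{-\Omega(K)}$. Finally, we prove explicit upper bounds that match both results up to the constants in the exponents.

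**Keywords:** Softmax Policy Gradient, Linear Function Approximation, Stochastic Bandits, Lower Bounds, Learning Rates

## 1 Introduction

On bandits with one parameter per action, Softmax policy gradient (PG) is understood quantitatively. With exact gradients and a uniform initial policy, its suboptimality is $O(K^2/T)$ (Mei et al., 2020). With sampled gradients, a gap-dependent constant learning rate of order $1/K$ gives logarithmic regret (Jia and Ouyang, 2026; see also Mei et al., 2023a; Lattimore, 2026b).

With linear features, convergence itself can fail. Building on Mei et al. (2023b), Lin et al. (2025) identified conditions on the features that restore it. In the stochastic setting they proved almost-sure convergence for every constant learning rate. For a polynomially small learning rate they obtained the rate $O(1/(\mu T))$, provided that
$$\mu:=\Big(\mathbb E\big[(\inf\nolimits_t\pi_t(a^\star))^{-2}\big]\Big)^{-1}$$
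is positive. They caution that $1/\mu$ may be large, and do not bound it.

Existing lower bounds do not determine its size. The doubly exponential bound of Li et al. (2021) uses a long chain of states in a Markov decision process. The bounds of Baudry et al. (2025) and Lattimore (2026a) concern tabular bandits and are avoided by a polynomially small learning rate. Shang et al. (2026) study how feature similarity affects attraction to a mediocre action. This leaves the following question:

> *When the feature conditions guarantee that Lin-SPG converges, how long can convergence take, and how small must the learning rate be?*

**Contribution 1:** In Section 3, we show that both exact and stochastic Lin-SPG can need $\exp(K^{\Omega(K)})$ iterations from the uniform policy. The same construction gives $\exp(\exp(\exp(\Omega(d))))$ iterations with $d=O(\ln K)$ features. To our knowledge, no superpolynomial lower bound was known under these conditions.

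**Contribution 2:** In Section 4, we give an instance on which, for every constant learning rate $\eta$, the expected suboptimality is eventually at least $T^{-1/(\eta M)}$, where $M=K^{\Omega(K)}$. In particular, $\mu=0$ at the largest learning rate that the $O(1/T)$ theorem allows.

**Contribution 3:** In Section 5, we prove rates with explicit constants and no hypothesis on $\mu$. They show that both lower bounds are tight.

## 2 Problem Formulation

Rewards lie in $[0,1]$ and have mean vector $r\in\mathbb R^K$. Action $a$ has feature $\phi_a\in\mathbb R^d$, the $a$-th row of $\phi$. The logits are $z_t=\phi\theta_t$, and the policy is $\pi_t=\mathrm{softmax}(z_t)$. **We always take $\theta_1=0$.** The optimal action is $a^\star$, and $\delta_t=r(a^\star)-\langle\pi_t,r\rangle$.

Stochastic Lin-SPG samples $a_t\sim\pi_t$, observes a reward $R_t$, and sets
$$\theta_{t+1}=\theta_t+\eta R_t\Big(\phi_{a_t}-\sum_a\pi_t(a)\phi_a\Big).$$
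Exact Lin-SPG uses the conditional mean of this step, which is
$$\sum_{r(i)>r(j)}f_t(i,j)(\phi_i-\phi_j),\qquad f_t(i,j):=\eta\,\pi_t(i)\pi_t(j)\,(r(i)-r(j)).\tag{1}$$
We call $f_t(i,j)$ the *flow* from $j$ to $i$. This pairwise form and the following assumptions are taken from Lin et al. (2025).

**Assumption 1 (Distinct Rewards).** $\Delta:=\min_{i\ne j}|r(i)-r(j)|>0$.

**Assumption 2 (Reward Ordering).** For some unit vector $w$, the vector $r'=\phi w$ orders the actions as $r$ does. We let $\Delta'=\min_{i\ne j}|r'(i)-r'(j)|$ for the best such $w$.

**Assumption 3 (Feature Conditions).** Whenever $r(i)>r(j)$ and $r(i)>r(k)$, we have $\langle\phi_i-\phi_j,\phi_{a^\star}-\phi_k\rangle\ge0$, strictly if $i=a^\star$ or $j=k$.

Let $\lambda=\lambda_{\max}(\phi\phi^\top)$ and $\gamma=(\Delta\Delta')^2/16$. The learning-rate thresholds of Lin et al. are
$$\eta_{\rm ex}=\frac4{9\lambda},\qquad \eta_{\rm st}=\min\Big\{\frac{\sqrt\gamma}{6\sqrt2\,\lambda^{3/2}},\ \frac{\gamma^{3/2}\Delta^2}{48K^{3/2}\lambda^{5/2}}\Big\}.$$
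They prove that the exact method converges for $\eta<\eta_{\rm ex}$. For the stochastic method with $\eta\le\eta_{\rm st}$, their Sections 5.1 and 5.4 give
$$\mathbb E_t[\delta_{t+1}]\le\delta_t-\tfrac{\eta\gamma}2\,\pi_t(a^\star)^2\delta_t^2,\tag{2}$$
$$\mathbb E[\delta_{T+1}]\le 2/(\eta\gamma\mu T)\quad\text{if }\mu>0.\tag{3}$$

**Notation.** We measure the margin in Assumption 3 by
$$\kappa=\frac{\Phi}{\min_{r(i)>r(j)}\langle\phi_i-\phi_j,\phi_{a^\star}-\phi_j\rangle}\ge1,\qquad\text{where }\Phi=\max_{i,j}\|\phi_i-\phi_j\|^2.$$
Let $\mathcal C_K$ be the class of instances with at most $K$ actions that satisfy Assumptions 1–3 and have $\kappa,\lambda,1/\Delta,1/\Delta'\le K^{20}$. Working in $\mathcal C_K$ rules out slowness caused by exponentially small gaps or margins. On this class, $\eta_{\rm st}\ge K^{-O(1)}$.

## 3 Doubly Exponential Time from the Uniform Policy

### 3.1 Warm-Up: A Three-Action Amplifier

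When the logits are far apart, almost all flow runs between the two most likely actions. Consider actions $D,A,P$, in increasing order of reward, with orthogonal features of squared norms $1/\rho,1,1$. Suppose their logits are $Y/2,Y/2,Y/4$.

Flow first runs from $D$ to $A$. It lowers $D$ only at rate $1/\rho$, so $A$ has risen by $\rho Y/4$ when $D$ reaches the level of $P$. Flow then runs from $A$ to $P$ and raises $P$ to order $\rho Y$. Suppose three better actions contain the feature of $P$ with coefficients $1/2,1/2,1/4$. They are now in the starting configuration, at a height of order $\rho Y$.

Compounding a delay along a chain is the strategy of Li et al. (2021). Here there are no states, and the obstacle is Assumption 3: flow into an action may never raise a worse action relative to $a^\star$. We meet this requirement with a coordinate along which $a^\star$ rises when flow passes between blocks. A long feature shared within each block keeps that flow small, so $a^\star$ does not catch up.

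### 3.2 The Construction

Throughout, $\Lambda$ is a sufficiently large absolute constant, $K$ is sufficiently large given $\Lambda$, and $\rho\in[\Lambda,K]$. Set
$$n=\lfloor K/6\rfloor,\quad M=(\rho/10)^{n-1},\quad S=K^{1/2},\quad\nu=K^{1/4},\quad B=K^4,\quad Q=\Lambda S,\quad\zeta=\frac1{\Lambda\rho}.$$
In increasing order of reward, the actions are:

- block $0$, consisting of $K-3n-3$ *junk* actions, then $A_0$, then $P_0$;
- blocks $s=1,\dots,n$, each consisting of $D_s,A_s,P_s$;
- the optimal action $a^\star$.

Rewards are deterministic. We set $r(a^\star)=1$. For $k<K$, the $k$-th worst action has reward $k/K^2$ if it is junk and $1/2+k/K^2$ otherwise.

Choose unit vectors $g_s,e_{D_s},e_{A_s},e_{P_s}$, $1\le s\le n$, whose pairwise inner products are at most $\zeta^2$ in absolute value. By Hoeffding's inequality, normalized random sign vectors in dimension $\lceil6\zeta^{-4}\ln K\rceil$ have this property with positive probability. Add five unit vectors $g_0,e_{A_0},e_{P_0},e_\star,e_r$, each orthogonal to all other vectors. Define
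$$\phi_a=x_a+(h_a/Q)\,e_\star+\zeta\,r(a)\,e_r,$$
where $x_a$ and $h_a$ are as follows.

| $a$ | $x_a$ | $h_a$ |
|---|---|---|
| junk | $S\sqrt\Lambda\,g_0$ | $0$ |
| $A_0$ | $S\sqrt\Lambda\,g_0+Be_{A_0}$ | $0$ |
| $P_0$ | $S\sqrt\Lambda\,g_0+Se_{P_0}+(\nu/B)e_{A_0}$ | $2\nu$ |
| $D_s$ | $\sqrt\Lambda\,g_s+\frac12e_{P_{s-1}}+\rho^{-1/2}e_{D_s}$ | $2\nu+s(\Lambda+3)$ |
| $A_s$ | $\sqrt\Lambda\,g_s+\frac12e_{P_{s-1}}+e_{A_s}$ | $h_{D_s}+\zeta$ |
| $P_s$ | $\sqrt\Lambda\,g_s+\frac14e_{P_{s-1}}+e_{P_s}$ | $h_{D_s}+2\zeta$ |
| $a^\star$ | $0$ | $Q^2$ |

Call this instance $\mathcal I$. Let $\mathcal I'$ be obtained by deleting $A_0$ and all junk actions but one. In both instances we restrict the parameter to the span of the features, which does not change the logits.

**Proposition 1.** *Both $\mathcal I$ and $\mathcal I'$ belong to $\mathcal C_K$. They have zero approximation error, meaning that $r$ lies in the range of $\phi$. Every inequality in Assumption 3 is strict, and $d\le\min\{K,O(\rho^4\ln K)\}$.*

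The proof is in Appendix A.1.

### 3.3 The Lower Bound

**Theorem 2.** *On $\mathcal I$, we have $\delta_t\ge0.49$ for all $t\le e^M$ in each of the following cases:*

1. *exact Lin-SPG with any $\eta\le\eta_{\rm ex}$;*
2. *stochastic Lin-SPG with any $\eta\le\eta_{\rm st}$, with probability at least $1-e^{-K}$.*

Taking $\rho=K$ gives $\exp(K^{\Omega(K)})$ iterations. Taking $\rho=\Lambda$ gives $\exp(2^{\Omega(K)})$ iterations with $d=O(\ln K)$. Exact tabular Softmax PG needs only $O(K^2)$ iterations on the same rewards.

*Proof sketch.* Block $0$ moves the uniform policy into the configuration of Section 3.1. Each later block multiplies its height by at least $\rho/10$. Eventually one suboptimal logit exceeds all others by at least $M$, and the gradient is exponentially small in $M$. The complete proof is in Appendix A.

## 4 Lower Bound for Arbitrary Learning Rates

Theorem 2 leaves open that an $O(1/T)$ rate holds with a large constant. In the stochastic setting, even the exponent fails.

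**Theorem 3.** *Run stochastic Lin-SPG on $\mathcal I'$ with any constant $\eta>0$. For all sufficiently large $T$,*
$$\mathbb E[\delta_T]\ge T^{-1/(\eta M)}.$$
*Consequently, $\mu=0$ whenever $1/M<\eta\le\eta_{\rm st}$. This range contains $\eta_{\rm st}$.*

*Proof sketch.* An initial run of samples of $P_0$ creates the amplifier's starting configuration at height $Y$. The probability of this run decays only exponentially in $Y/\eta$, whereas the resulting delay is $e^{MY}$. The complete proof is in Appendix B.

Thus the hypothesis $\mu>0$ cannot be removed from (3). With $\rho=K$ and $\eta=\eta_{\rm st}$, the expected regret is $\Omega(T^{1-K^{-\Omega(K)}})$, although the rewards are deterministic and almost every run converges.

## 5 Matching Upper Bounds

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\eta\le\eta_{\rm st}$. Let $\Gamma=(12\kappa)^{2K}\ln(e/\Delta)$ and $\beta=\Delta/(\eta\Phi\Gamma)$. For all $T\ge1$:*

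1. *Exact Lin-SPG satisfies $\delta_{T+1}\le2e^\Gamma/(\eta\gamma T)$.*
2. *Stochastic Lin-SPG satisfies $\mathbb E[\delta_{T+1}]\le T^{-\beta/2}+2e^\Gamma/(\eta\gamma\sqrt T)$.*
3. *If also $\eta\le\Delta/(2\Phi\Gamma)$, then $\mu\ge e^{-\Gamma}/2$ and $\mathbb E[\delta_{T+1}]\le4e^\Gamma/(\eta\gamma T)$.*

*Proof sketch.* Flow from $j$ lowers $j$ relative to $a^\star$, and it can raise only better actions, at most $\kappa$ times as fast. A potential that puts geometrically larger weights on worse actions therefore decreases. The complete proof is in Appendix C.

On $\mathcal C_K$ we have $\Gamma=K^{O(K)}$. Combining Theorem 4 with Theorems 2 and 3 at $\rho=K$ gives the following.

**Corollary 5.** *In the worst case over $\mathcal C_K$:*

1. *With $\eta=\eta_{\rm st}$, both methods need $\exp(K^{\Theta(K)})$ iterations to reach expected suboptimality $0.1$.*
2. *With $\eta=\eta_{\rm st}$, the best exponent $p$ in a stochastic rate $\mathbb E[\delta_T]=O(T^{-p})$ is $K^{-\Theta(K)}$.*
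3. *The threshold below which every constant learning rate gives $\mathbb E[\delta_T]=O(1/T)$ in the stochastic setting is $K^{-\Theta(K)}$.*

## 6 Conclusions and Future Work

The feature conditions of Lin et al. (2025) control the convergence time, the rate exponent and the safe learning rate only through a quantity of size $K^{\Theta(K)}$. Exact realizability does not help, and logarithmic dimension still permits doubly exponential time.

Two questions remain. Theorem 2 does not cover learning rates above the two thresholds, although Theorem 3 does. It would also be useful to find stronger feature conditions that allow $d\ll K$ and guarantee polynomial time.

## Appendix A. Proofs of Section 3

### A.1 Proof of Proposition 1

Let $X_{ij}\ge0$ be the value that $\langle x_i,x_j\rangle$ would have if all the chosen vectors were orthonormal. Then
$$\langle\phi_i,\phi_j\rangle=X_{ij}+E_{ij}+h_ih_j/Q^2+\zeta^2r(i)r(j),\qquad|E_{ij}|\le2\Lambda\zeta^2\le\zeta/8.\tag{4}$$
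Here $E_{ij}=0$ if either action is in block $0$. For $a\ne a^\star$ we have $0\le h_a\le\Lambda K=Q^2/\Lambda$.

Let $j,k$ be worse than $i$. The coordinate $e_r$ contributes at least $\zeta^2/(3K^2)\ge K^{-5}$ to $\langle\phi_i-\phi_j,\phi_{a^\star}-\phi_k\rangle$. It therefore suffices to show that
$$\langle x_i-x_j,x_k\rangle\le(h_i-h_j)(1-1/\Lambda).\tag{5}$$

- **$i=a^\star$.** The left side is at most $1$ and the right side is at least $Q^2/4$.
- **$i$ is in block $0$.** The left side is $0$ unless $i=P_0$. In that case it is at most $\nu$, while $h_i-h_j=2\nu$.
- **$i,j$ are in the same block $s\ge1$.** The only positive coefficient in $x_i-x_j$ is that of $e_i$, which does not occur in $x_k$. The left side is thus at most $\zeta/4$, while $h_i-h_j\ge\zeta$.
- **$i$ is in a later block than $j$.** Here $h_i-h_j\ge\Lambda+2$. We have $X_{ik}\le\Lambda+1/4$ unless $k=P_0$ and $i$ is in block $1$, in which case $X_{ik}\le S/2\le X_{jk}$. The left side is thus at most $\Lambda+1/2$.

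This proves (5). Since $\phi e_r=\zeta r$, the rewards are realizable and $\Delta'\ge\zeta K^{-2}$. Finally, $\Delta\ge K^{-2}$ and $\|\phi_a\|^2\le2K^8$, so $\lambda\le K^{10}$ and $\kappa\le K^{14}$. All these bounds survive the deletion of suboptimal actions. ∎

### A.2 Noise and Blocked Pairs

This subsection and the next apply to both instances. In $\mathcal I'$, the name $A_0$ refers to the remaining junk action. Let $G=\max_a\|\phi_a\|^2$, so that $\Lambda^2K\le G\le2K^8$.

Let $f_t$ be the total flow at time $t$. For every action $a$,
$$f_t\le\tfrac\eta2\big(1-\|\pi_t\|_2^2\big)\le\eta(1-\pi_t(a)).\tag{6}$$
Fix a starting time $t_0$ and put $F_t=\sum_{t_0\le\tau<t}f_\tau$. Let $N_t(a)$ be $z_t(a)-z_{t_0}(a)$ minus the sum of the conditional means of its increments. Define the event
$$\mathcal E_b=\{|N_t(a)|\le K^{-2}F_t+b\text{ for all }t\ge t_0\text{ and all }a\}.$$
It always holds for the exact method.

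**Lemma 6.** *Given any history before $t_0$, the event $\mathcal E_b$ fails with probability at most $2K\exp(-b/(4\eta G^2K^4))$.*

*Proof.* An increment of $N_t(a)$ has absolute value at most $4\eta G$. Its conditional variance is at most
$$\eta^2\sum_{r(i)>r(j)}\pi_t(i)\pi_t(j)\langle\phi_a,\phi_i-\phi_j\rangle^2\le4\eta G^2K^2f_t.$$
Let $\xi=1/(4\eta G^2K^4)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm\xi N_t(a)-\xi K^{-2}F_t)$ are supermartingales. Apply Ville's maximal inequality and a union bound. ∎

Let $W=\ln^2K$. A pair $\{i,j\}$ is *blocked* at time $t$ by a third action $k$ if
$$z_t(k)\ge\min\{z_t(i),z_t(j)\}+W.$$
Compare such a pair with the pair formed by $k$ and its more likely member. Since reward gaps lie in $[K^{-2},1]$, the blocked pair carries flow at most $K^2e^{-W}f_t$. All blocked pairs together therefore carry at most $K^{-20}f_t$. Their cumulative effect on any logit is at most $K^{-2}F_t$.

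### A.3 Amplification

Let $\varepsilon=1/100$, $\sigma_0=S$, and $\sigma_s=1$ for $s\ge1$. A time $t$ is an *$s$-checkpoint of height $Y$* if:

- **(a)** the logits of $D_{s+1},A_{s+1},P_{s+1}$ are within $\varepsilon Y$ of $Y/2,Y/2,Y/4$, and those of later blocks are within $\varepsilon Y$ of $0$;
- **(b)** $z_t(A_s)\le2Y$ and $z_t(P_s)\le2\sigma_sY$;
- **(c)** all other logits, including that of $a^\star$, are at most $\varepsilon Y$;
- **(d)** $F_t\le4Y$ and $Y\ge\max\{K^{1/5},\Lambda b,\Lambda\eta G\}$.

**Lemma 7.** *Suppose $\mathcal E_b$ holds and $t$ is an $s$-checkpoint of height $Y$, with $s\le n-2$. There is $t'\in(t,\infty]$ such that:*

1. *$\pi_\tau(a^\star)\le e^{-Y/5}$ for $t\le\tau<t'$;*
2. *if $t'$ is finite, it is an $(s+1)$-checkpoint of height at least $\rho Y/10$;*
3. *if $s\ge1$, then $t'-t\ge e^{\rho Y/6}$.*

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $\Lambda$. Write $A,P,\sigma$ for $A_s,P_s,\sigma_s$, and $D',A',P'$ for block $s+1$. We track four kinds of unblocked flow, accumulated over $[t,\tau)$.

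| Flow | Amount |
|---|---|
| from $A$ to $P$ | $\alpha Y/\sigma$ |
| from $\{A,P\}$ to block $s+1$ | $\chi Y/(\sigma\Lambda)$ |
| from $D'$ to $A'$ | $uY$ |
| from $A'$ to $P'$ | $vY$ |

By (6) and (d), each of $\alpha,\chi,u,v$ grows by at most $\varepsilon$ per step. Also $W\le\varepsilon Y$. Let $t'$ be the first time at which $v>u/2$. We prove the following by induction on $\tau\le t'$.

> **(I)** Every pair unblocked during $[t,\tau)$ is of one of these four kinds, and $\alpha\le4$, $\chi\le21$, $u\le2\rho$.

**Step 1: The logits.** Assume (I) at time $\tau$. Then $v\le u/2+\varepsilon$, so $F_\tau=O(\rho Y)$. Put $y=z_\tau/Y$. Write $\approx$ and $\lesssim$ for equality and inequality up to an additive $2\varepsilon$. We claim that
$$\begin{aligned}
y(D')&\approx\tfrac{1+\alpha}2+\tfrac\chi\sigma-\tfrac u\rho-\tfrac v8,&\qquad y(A)&\lesssim2-\chi,\\
y(A')&\approx\tfrac{1+\alpha}2+\tfrac\chi\sigma+u-\tfrac{9v}8,& y(P)&\lesssim\sigma\big(2+2\alpha-\tfrac\chi2-\tfrac v4\big),\\
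y(P')&\approx\tfrac{1+\alpha}4+\tfrac\chi\sigma+\tfrac{15v}{16},& y(a^\star)&\lesssim\tfrac\chi\sigma.
\end{aligned}\tag{7}$$
Moreover, $y\approx(v/2,v/2,v/4)$ on block $s+2$, $y\approx0$ on later blocks, and $y\lesssim0$ on the remaining actions.

To verify this, insert (4) into (1). The matrix $X$ changes $y$ at the following rates.

| Per unit of | $(D',A',P')$ | $A$ | $P$ | block $s+2$ |
|---|---|---|---|---|
| $\alpha$ | $(\frac12,\frac12,\frac14)$ | $\le0$ | $\le2\sigma$ | $0$ |
| $\chi$ | $\frac1\sigma+O(\frac1\Lambda)$ each | $\le-\sigma$ | $\le-\frac\sigma2$ | $O(\frac1\Lambda)$ |
| $u$ | $(-\frac1\rho,1,0)$ | $0$ | $0$ | $0$ |
| $v$ | $(-\frac18,-\frac98,\frac{15}{16})$ | $0$ | $-\frac\sigma4$ | $(\frac12,\frac12,\frac14)$ |

The rates are zero on later blocks and on $a^\star$, and nonpositive on the remaining actions.

Through the $h$-term of (4), unit flow from $j$ to $i$ raises $z(a^\star)$ by $h_i-h_j$. This term therefore changes $y(a^\star)$ by
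$$\chi/\sigma+O(1/\Lambda+\nu/S+\zeta\rho)=\chi/\sigma+O(1/\Lambda).$$
It changes any other coordinate of $y$ by at most $1/\Lambda$ times as much.

The terms $E_{ij}$ and the reward coordinate contribute $O(\Lambda\zeta^2\rho)$. Blocked pairs and noise contribute $O(\rho/K^2)+b/Y$. All these errors are $O(1/\Lambda)$, so their sum is below $\varepsilon$. Adding the checkpoint tolerance proves the claim.

**Step 2: No other pair is unblocked.** Let $\tau<t'$, so that $u\ge2v$. By (7),
$$\min\{y(A'),y(P')\}\ge\tfrac14+\tfrac\chi\sigma+\tfrac v2-2\varepsilon.$$
Thus both exceed every action outside $\{A,P,D',A',P'\}$ by more than $1/5$. A pair containing such an action omits $A'$ or $P'$ and is blocked. This also gives $\pi_\tau(a^\star)\le e^{-Y/5}$.

The only other pair to exclude is $\{D',P'\}$. We have
$$y(A')-y(D')\ge v-4\varepsilon,\qquad y(A')-y(P')\ge\tfrac14-\tfrac v{16}-4\varepsilon.$$
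One of these is at least $1/8$, so $A'$ blocks the pair.

**Step 3: The bounds persist.** Again let $\tau<t'$, and use (7).

- If $\{A,P\}$ is unblocked, then $y(A')<y(A)+\varepsilon$, which gives $\alpha<3.1$.
- If a pair counted by $\chi$ is unblocked, its member in $\{A,P\}$ has $y>\min\{y(A'),y(P')\}-\varepsilon>1/5$. This gives $\chi<20$.
- If $\{D',A'\}$ is unblocked, then $y(P')<y(D')+\varepsilon$, which gives $u<1.3\rho$.

Hence (I) holds at $\tau+1$. This completes the induction and proves the first assertion.

**Step 4: The next checkpoint.** At the step where $v$ first increases, $D'$ does not block $\{A',P'\}$. Thus $y(D')<y(P')+\varepsilon$, and (7) gives $u/\rho>1/4-5\varepsilon$. Therefore
$$v>0\quad\Longrightarrow\quad u\ge\rho/5.\tag{8}$$
If $t'$ is finite, then $v>u/2\ge\rho/10$ at that time. Set $Y'=vY$.

Condition (a) follows from Step 1. By (7), $y(A')$ and $y(P')$ are at most $v+O(1)$, which gives (b). Since $v\ge40$, we have $y(P)\le2\varepsilon$. The other coordinates of $y$ covered by (c) are at most $O(1)\le\varepsilon v$. Finally,
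$$F_{t'}\le4Y+1.01(u+v+O(1))Y\le4Y',$$
which gives (d).

**Step 5: The duration.** Let $s\ge1$, so $\sigma=1$. While $0<v\le1$, (7) and (8) show that $z(A')$ exceeds all other logits by $(\rho/5-O(1))Y\ge\rho Y/6$. By (6) and (d), the flow per step is then at most
$$\eta Ke^{-\rho Y/6}\le\tfrac12Ye^{-\rho Y/6}.$$
By time $t'$, the variable $v$ must pass from $(0,\varepsilon]$ to above $1$. This takes at least $e^{\rho Y/6}$ steps. ∎

Applying Lemma 7 for $s=0,\dots,n-2$ gives the following.

**Corollary 8.** *On $\mathcal E_b$, if $t$ is a $0$-checkpoint of height $Y$, then $\pi_\tau(a^\star)\le e^{-Y/5}$ for $t\le\tau<t+e^{MY}$.*

### A.4 Leaving the Uniform Policy

**Lemma 9.** *Consider $\mathcal I$ with $\eta\le1/G$, $t_0=1$ and $b=1/K$. On $\mathcal E_b$, there is $t'\le\infty$ such that $\pi_t(a^\star)\le2/K$ for $t<t'$, and $t'$ is a $0$-checkpoint if it is finite.*

*Proof.* Here asymptotic notation refers to $K\to\infty$ with $\Lambda$ fixed. Note that $f_t\le\eta\le K^{-8}$.

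Split $F_t=u_t+v_t+\ell_t$ into the flow from junk to $A_0$, the flow from $A_0$ to $P_0$, and all other flow. Blocked flow is included. Let $I_t$ be the cumulative net flow into $A_0$, so that $|I_t-(u_t-v_t)|\le\ell_t$. We maintain the invariant

> **(II)** $F_t\le3W/\nu$ and $\ell_t\le2K^{-3}+50F_t/K$.

We have $\|\phi_{A_0}\|^2=B^2+O(K)$, and all other entries in (4) are $O(K)$. Under (II), both $K\ell_t$ and the noise are $o(1)$. Hence
$$\begin{gathered}
z_t(\text{junk})=o(1),\qquad z_t(A_0)=B^2I_t+\nu v_t+o(1),\\
z_t(P_0)=\nu u_t+(K-\nu)v_t+o(1),\\
(z_t(D_1),z_t(A_1),z_t(P_1))=Sv_t\cdot(\tfrac12,\tfrac12,\tfrac14)+O(\nu v_t)+o(1).
\end{gathered}\tag{9}$$
The remaining logits are $O(\nu v_t)+o(1)$. In particular, every action other than $A_0,P_0$ has logit at most $Sv_t+o(1)$.

**Step 1: $A_0$ takes the lead.** Let $t_1$ be the first time with $F_t\ge K^{-3}$. Up to $t_1$, (II) holds trivially and all logits except that of $A_0$ are $o(1)$. So $\pi_t(a^\star)\le2/K$, and we may assume that $t_1$ is finite.

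Of the probability outside $A_0$, junk holds a fraction at least $1/2-o(1)$ and $a^\star$ holds $O(1/K)$. All other rewards are within $1/K$ of $r(A_0)$. The net flow into $A_0$ per step is therefore at least $\eta\pi_t(A_0)(1-\pi_t(A_0))/5$.

It follows that $I_t\ge0$ and $\pi_t(A_0)\ge1/(2K)$. By (6), the net inflow is then at least $f_t/(10K)$. Thus $B^2I_{t_1}\ge K^4/10$.

**Step 2: The invariant persists.** Let $t'$ be the first $t\ge t_1$ with $z_t(A_0)\le Sv_t+2W$. Let $t_1\le t<t'$ and assume (II) up to time $t$. Then $A_0$ blocks every pair that does not contain it, and $\pi_t(a^\star)\le e^{-W}$.

Up to the common factor $\eta\pi_t(A_0)/\sum_ae^{z_t(a)}$, the flows involving $A_0$ are:

- at least $K/5$ from junk;
- exactly $K^{-2}e^{z_t(P_0)}\ge K^{-2}e^{Kv_t/2-1}$ to $P_0$;
- at most $3e^{Sv_t}$ to actions outside block $0$, because these reward gaps sum to at most $2$.

Compare the third flow with the first if $Sv_t\le1$, and with the second otherwise. In both cases $\ell_{t+1}-\ell_t\le50f_t/K$.

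Once $\nu u_t\ge W+1$, the action $P_0$ blocks every pair of $A_0$ with junk. Hence $u_t\le(1+o(1))W/\nu$. Since $t<t'$, (9) gives $I_t>0$, so $v_t\le u_t+\ell_t$. Therefore $F_{t+1}\le2u_t+2\ell_t+\eta\le3W/\nu$, and (II) holds at $t+1$.

**Step 3: Enough flow accumulates.** We claim that, from $t_1$ on and while $u_t\le1/\nu$, we have $v_t\le3K^{-3}$ and $I_t\ge I_{t_1}$. Both hold at $t_1$.

If they hold at $t$, then (9) gives $t<t'$ and $z_t(P_0)\le1+o(1)$. By Step 2,
$$v_{t+1}-v_t\le15K^{-3}(u_{t+1}-u_t),\qquad\ell_{t+1}-\ell_t\le50f_t/K.$$
So $I_{t+1}\ge I_t$ and $v_{t+1}\le2K^{-3}+15K^{-3}u_{t+1}\le3K^{-3}$. This proves the claim. In particular, $u_{t'}>1/\nu$ if $t'$ is finite.

**Step 4: The checkpoint.** At a finite $t'$, (9) gives $I_{t'}\le K^{-7}$. Thus $v_{t'}\ge u_{t'}-\ell_{t'}-K^{-7}\ge1/(2\nu)$. Set $Y=Sv_{t'}\ge K^{1/4}/2$.

Conditions (a) and (c) follow from (9), since $\nu v_{t'}=o(Y)$. Condition (b) follows from $z_{t'}(A_0)\le Y+2W$ and $z_{t'}(P_0)\le SY+3W+o(1)$. Condition (d) holds because $F_{t'}=o(1)$ and $\eta G\le1$. ∎

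### A.5 Proof of Theorem 2

Since $\lambda\ge G\ge K^8$ and $\gamma\le1$, we have $\eta_{\rm ex}\le1/G$ and $\eta_{\rm st}\le K^{-11/2}G^{-5/2}/48$. In the stochastic case, Lemma 6 shows that $\mathcal E_{1/K}$ fails with probability at most $2Ke^{-K^4}\le e^{-K}$.

On $\mathcal E_{1/K}$, Lemma 9 and Corollary 8 give $\pi_t(a^\star)\le2/K$ for all $t\le e^M$. Hence $\delta_t\ge(1-2/K)(1/2-1/K)\ge0.49$. ∎

## Appendix B. Proofs of Section 4

We prove Theorem 3. Write $P=P_0$, and let $Z$ be the junk action of $\mathcal I'$. We follow the history on which only $P$ is sampled, a device used by Mei et al. (2021). On this history the iterates approach a maximum-margin direction, as in Soudry et al. (2018). We give a direct argument that is valid for every $\eta$.

**Step 1: The limiting direction.** On this history, $\theta_{t+1}=\theta_t+(c_{t+1}-c_t)q_t$, where
$$c_t=\eta\,r(P)\sum_{\tau<t}(1-\pi_\tau(P)),\qquad q_t=\phi_P-\sum_{a\ne P}\frac{\pi_t(a)}{1-\pi_t(P)}\phi_a.$$
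Let $q$ be the point of least norm in $\mathrm{conv}\{\phi_P-\phi_a:a\ne P\}$. It is nonzero because $\langle q,e_{P_0}\rangle\ge S-1/2$.

Minimality gives $\langle q_t-q,q\rangle\ge0$. A softmax average of logits is within $\ln K$ of their maximum, so $\langle q_t-q,\theta_t\rangle\le\ln K$. Expanding the square at each step and summing gives
$$\|\theta_t-c_tq\|^2\le(2\ln K+\eta\Phi)\,c_t.$$
If $c_t$ were bounded, then $\theta_t$ would be bounded and $1-\pi_t(P)$ would stay away from zero, a contradiction. Hence $c_t\to\infty$ and $\theta_t/c_t\to q$. Since $\langle\phi_P-\phi_a,q\rangle\ge\|q\|^2$ for $a\ne P$, we also have $\pi_t(P)\to1$.

Now $p\ge e^{-2(1-p)}$ for $p\in[1/2,1]$, and $r(P)\ge1/2$. So the probability of this history before time $t$ satisfies
$$\prod_{\tau<t}\pi_\tau(P)\ge Ce^{-4c_t/\eta}\tag{10}$$
for a constant $C>0$ independent of $t$.

**Step 2: This direction gives a checkpoint.** Write $q=\phi_P-\sum_{k\ne P}\omega_k\phi_k$ with convex weights $\omega$. Put $y=\phi q$, $\bar\omega=1-\omega_Z$ and $\psi=2\nu-\sum_k\omega_kh_k$. By minimality of $q$, every $k$ with $\omega_k>0$ maximizes $y$ among actions other than $P$.

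Up to errors of at most $\zeta^2$,
$$y(Z)=\Lambda K\bar\omega,\qquad y(a)=X_{aP}-\sum_{k\notin\{Z,P\}}\omega_k\langle x_a,x_k\rangle+\frac{h_a}{Q^2}\psi\quad(a\notin\{Z,P\}).$$
The inner products in the sum lie in $[-1,2\Lambda]$, so $y(a)\le S/2+2\nu+2$. If $\bar\omega>0$, the same bound applies to $y(Z)$. In all cases, $y(Z)\le S$ and $\bar\omega\le1/(\Lambda S)$.

If $\omega_{a^\star}>0$, then $y(a^\star)\ge y(Z)$, so $\psi\ge-1$. Otherwise $\psi\ge-\Lambda K\bar\omega\ge-S$. Thus $-S\le\psi\le2\nu$. It follows that $y(a^\star)\le2\nu+1$, and that $|y(a)-X_{aP}|\le2S/\Lambda$ on blocks $1,\dots,n$. Finally, $\|q\|\le\|\phi_P-\phi_Z\|$ gives
$$y(P)\le y(Z)+\|\phi_P-\phi_Z\|^2\le S+S^2+1.$$
So $y$ satisfies (a)–(c) strictly, with $s=0$ and $Y=S$.

Take $b=4\eta G^2K^4\ln(4K)$. By Step 1, every sufficiently large $t$ on this history is a $0$-checkpoint of height $Sc_t$, with $t_0=t$. By Lemma 6, $\mathcal E_b$ has conditional probability at least $1/2$.

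**Step 3: The rate.** Given a large $T$, let $t$ be the first time with $MSc_t\ge\ln T$. Then $c_t\le\ln T/(MS)+\eta$. Suppose that only $P$ is sampled before $t$ and that $\mathcal E_b$ holds afterwards.

If $T<t$, Step 1 gives $\pi_T(a^\star)\le1/2$. If $T\ge t$, Corollary 8 gives the same bound. In either case $\delta_T\ge1/5$. By (10),
$$\mathbb E[\delta_T]\ge\frac{C}{10e^4}\,T^{-4/(\eta MS)}.$$
Since $S>4$, this exceeds $T^{-1/(\eta M)}$ for large $T$.

If $1/M<\eta\le\eta_{\rm st}$, this is incompatible with (3) unless $\mu=0$. Finally, $\eta_{\rm st}\ge K^{-O(1)}>1/M$. ∎

## Appendix C. Proofs of Section 5

Number the actions so that $r(1)>\dots>r(K)$. Since $\gamma\le\Phi/16$ and $\Phi\le2\lambda$, the condition $\eta\le\eta_{\rm st}$ implies
$$\eta\le\Delta/(48\lambda),\qquad\eta\Phi/\Delta\le1/24.$$

Inequality (2) also holds for the exact method. Indeed, $J(\theta)=\langle\pi_\theta,r\rangle$ is $(9\lambda/2)$-smooth (Lin et al., 2025, Section 4), so a step gains at least $\frac\eta2\|\nabla J\|^2$. By (1),
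$$\|\nabla J\|\ge\langle w,\nabla J\rangle\ge\Delta'\pi_t(1)\delta_t\ge\sqrt\gamma\,\pi_t(1)\delta_t.$$

For $2\le k\le K$, let $y_t(k)=z_t(k)-z_t(1)$ and $m_k=(12\kappa)^{k-1}$. Define
$$m=\sum_{k=2}^Km_k,\qquad L=\ln\frac{K^2m_K}\Delta,\qquad V_t=\sum_{k=2}^Km_k\ln\big(1+e^{y_t(k)+L}\big).$$
The function $e^{V_t}$ is a weighted form of the product potential that Jia and Ouyang (2026) use for tabular bandits. The geometric weights are what handle shared features. We have
$$16m\le\Gamma,\qquad V_1\le2m_K(L+1)\le\Gamma,\qquad\pi_t(1)^{-2}\le e^{V_t}.\tag{11}$$
The last inequality follows from $1/\pi_t(1)\le\prod_k(1+e^{y_t(k)})$.

**Lemma 10.** *Under the hypotheses of Theorem 4, $e^{\beta V_t}$ is a supermartingale for both methods.*

*Proof.* Let $\xi_k=y_{t+1}(k)-y_t(k)$ and $g_{ijk}=\langle\phi_i-\phi_j,\phi_k-\phi_1\rangle$. Then $|g_{ijk}|\le\Phi$ and $|\xi_k|\le\eta\Phi$. Moreover,
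$$\mathbb E_t\xi_k=\sum_{i<j}f_t(i,j)g_{ijk},\qquad\mathbb E_t\xi_k^2\le\eta^2\sum_{i<j}\pi_t(i)\pi_t(j)g_{ijk}^2\le\frac{\eta\Phi}\Delta\sum_{i<j}f_t(i,j)|g_{ijk}|.$$
For the exact method, the second bound follows from the stochastic one by Jensen's inequality.

Let $s_k=1/(1+e^{-y_t(k)-L})$. Then
$$V_{t+1}-V_t\le U:=\sum_km_ks_k(e^{\xi_k}-1).$$
We have $|\beta U|\le2m\Delta/\Gamma\le1$. By Cauchy–Schwarz, $U^2\le4m\sum_km_ks_k\xi_k^2$. Therefore
$$e^{\beta U}\le1+\beta\sum_km_ks_k\big(\xi_k+(1+4\beta m)\xi_k^2\big).$$
Since $(1+4\beta m)\eta\Phi/\Delta\le1/24+1/4<1/2$, it suffices to prove that
$$\sum_{i<j}f_t(i,j)\sum_km_ks_k\big(g_{ijk}+\tfrac12|g_{ijk}|\big)\le0.\tag{12}$$

Assumption 3 gives $g_{ijk}\le0$ for $k>i$, and the definition of $\kappa$ gives $g_{ijj}\le-\Phi/\kappa$. The inner sum in (12) is therefore at most $\Phi H_{ij}/(2\kappa)$, where
$$H_{ij}=3\kappa\sum_{2\le k\le i}m_ks_k-m_js_j.$$
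Let $l\ge2$ maximize $y_t(l)$. The geometric weights give $H_{ij}\le m_j(s_l/2-s_j)$. There are three cases.

- If $i=1$, then $H_{1j}=-m_js_j\le0$.
- If $y_t(j)\ge-L$, then $s_j\ge1/2$, so $H_{ij}\le0$.
- Otherwise, $\pi_t(i)\le\pi_t(l)$ and $\pi_t(j)\le e^{-L}\pi_t(1)$. Hence $f_t(i,j)\le e^{-L}f_t(1,l)/\Delta$.

By the choice of $L$, the pairs in the third case contribute at most $f_t(1,l)s_l$ in total to $\sum_{i<j} f_t(i,j)H_{ij}$. The pair $(1,l)$ contributes $-f_t(1,l)m_ls_l$. This proves (12). ∎

**Proof of Theorem 4.** We use the standard fact that a nonnegative sequence with $x_{t+1}\le x_t-cx_t^2$ satisfies $x_{T+1}\le1/(cT)$.

*Part 1.* For the exact method, Lemma 10 says that $V_t$ is nonincreasing. By (11), $\pi_t(1)^2\ge e^{-\Gamma}$. Now apply (2).

*Part 2.* Lemma 10 and Ville's inequality give
$$\mathbb P\big(\sup\nolimits_tV_t>\Gamma+x\big)\le e^{-\beta x}\qquad(x\ge0).\tag{13}$$
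Let $\bar\delta_t=\delta_t\mathbf 1\{\max_{\tau\le t}V_\tau\le\Gamma+x\}$. By (2), (11) and Jensen's inequality,
$$\mathbb E\bar\delta_{t+1}\le\mathbb E\bar\delta_t-\tfrac{\eta\gamma}2e^{-\Gamma-x}(\mathbb E\bar\delta_t)^2.$$
Hence $\mathbb E\delta_{T+1}\le e^{-\beta x}+2e^{\Gamma+x}/(\eta\gamma T)$. Take $x=\frac12\ln T$.

*Part 3.* Here $\beta\ge2$. Integrating (13) gives $1/\mu\le\mathbb E[\sup_te^{V_t}]\le2e^\Gamma$. The rate follows from (3). ∎
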